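# A two-thirds law for the distance between the adaptive elastic-net quantile estimator and the oracle under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property says that the adaptive elastic-net group quantile estimator has the same limit law as the quantile estimator fitted on the relevant groups alone. We determine how close these two estimators are. The design is Gaussian and well conditioned, there are $O(n^c)$ groups with $c<1/2$, and the number $d$ of relevant variables diverges. Standard conditions are imposed on the error density, the smallest signal and the penalty on irrelevant groups. Let $\nu$ be the standardized norm of the gradient of the penalty, with $d^{-1/2}\ll\nu=O(n^{1/2})$. The usual quadratic approximation predicts the distance $\nu/(nf(0))$, where $f$ is the error density. We prove that for $\nu\ll d$ the distance is of larger order, and is equivalent to $(9\pi/8)^{1/6}d^{1/3}\nu^{2/3}/(nf(0))$. We also find the exact transition at $\nu\asymp d$. For $\nu\ll d$, the finite-dimensional empirical distributions of the rescaled coefficient paths converge to those of fractional Brownian motion with Hurst index $2/3$.

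## 1 Introduction

### 1.1 Motivation and state of the art

Quantile regression (Koenker and Bassett, 1978) requires no moments of the errors. To select variables at the same time, it has been combined with the adaptive LASSO (Wu and Liu, 2009) and its group version (Ciuperca, 2019). Following Zou and Zhang (2009), Ciuperca (2018) adds a ridge term and obtains the adaptive elastic-net group quantile estimator. The main statement of that paper is the oracle property with a diverging number of groups: the relevant groups are found, and their estimators have the limit law of the oracle estimator, which knows these groups in advance.

A natural way to strengthen this statement is to compare the two estimators themselves. Replacing the quantile process by a quadratic function suggests that they differ by a deterministic bias, proportional to the tuning parameters.

The results known to us do not decide whether this is true. In dimension $d$, the Bahadur representations of He and Shao (2000) and Pan and Zhou (2021) have remainder bounds of order at least $(d/n)^{3/4}$, which is too large to detect a moderate penalty. The exact asymptotics of El Karoui et al. (2013), Thrampoulidis et al. (2018) and Bai et al. (2021) concern $d$ proportional to $n$. For folded concave penalties the question has a different answer, since their gradient vanishes at large coefficients and the oracle estimator is itself a local solution (Fan et al., 2014).

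In linear programming, a sufficiently small convex penalty does not move a unique solution (Mangasarian and Meyer, 1979). González-Sanz and Nutz (2024) quantify the threshold and bound the suboptimality for quadratic penalties. Friedlander et al. (2025) study the threshold for Gaussian costs. These works do not give the asymptotic displacement of a regression estimator beyond the threshold.

### 1.2 Contribution

We work with a well-conditioned Gaussian design, $O(n^c)$ groups with $c<1/2$, and $d\to\infty$. The full assumptions are (A1)–(A4) and (3) below.

Theorem 3.1 gives an asymptotic equivalent, including the constant, for the distance between the two estimators. When the standardized norm $\nu$ of the penalty gradient is $o(d)$, this distance is proportional to $\nu^{2/3}$ and is of larger order than the bias. No deterministic bias correction reduces it. This range includes tuning parameters that satisfy all the conditions of Ciuperca (2018), so the result limits how far the oracle property of that paper can be strengthened.

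Theorem 3.2 describes the displacement in the same range. As the tuning parameters are scaled, a typical relevant coefficient follows a fractional Brownian motion with Hurst index $2/3$, in the sense of finite-dimensional distributions. To our knowledge, both the distance formula and this limit are new.

The proofs use several earlier ideas. Changing variables at the interpolated observations goes back to Koenker and Bassett (1978). Replacing the observations far from the fit by a linear term is a device of Portnoy and Koenker (1997). We then apply the Gaussian min-max theorem of Gordon (1988), whose two-sided form is due to Stojnic (2013) and Thrampoulidis et al. (2014). Celentano and Montanari (2024) also use Gaussian comparison conditionally on a first estimator. Finally, our exponent corresponds to an excess loss that is cubic in the distance. Aldous and Percus (2003) predicted such a relation for the random matching and travelling salesman problems.

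Section 2 gives the model and assumptions, and Section 3 the two theorems. Section 4 applies them to the tuning parameters of Ciuperca (2018). The proofs are collected in Section 5.

## 2 Model

There are $g$ groups of a fixed size $p$, and
$$Y_i=\sum_{j=1}^g\mathbf X_{i,j}^t\beta_j^0+\varepsilon_i=\mathbb X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n.$$
Fix $\tau\in(0,1)$ and $\gamma>0$. Put $\rho_\tau(x)=x(\tau-\mathbf 1_{x<0})$ and $G_n(\beta)=\sum_i\rho_\tau(Y_i-\mathbb X_i^t\beta)$, and let $\widetilde\beta$ minimize $G_n$. The adaptive elastic-net group quantile estimator $\widehat\beta$ is any minimizer of
$$E_n(\beta)=G_n(\beta)+\lambda_{1n}\sum_{j=1}^g\|\widetilde\beta_j\|^{-\gamma}\|\beta_j\|+\lambda_{2n}\|\beta\|^2,\tag{1}$$
where $\lambda_{1n},\lambda_{2n}\ge0$ are deterministic.

Let $\mathcal A=\{j:\beta_j^0\ne0\}$, $\widehat{\mathcal A}=\{j:\widehat\beta_j\neq0\}$ and $d=p|\mathcal A|$. The *oracle estimator* $\check\beta$ minimizes $G_n$ among the vectors that vanish outside $\mathcal A$.

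### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\|\beta\|_\Sigma^2=\beta^t\Sigma\beta$, and $x_+=\max(x,0)$. The subscript $\mathcal A$ selects the coordinates of the relevant groups. Constants $C$ do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. The abbreviation "w.h.p." means "with probability tending to one".

### 2.2 Assumptions

**(A1)** The errors are i.i.d., with $\mathbb P[\varepsilon_i<0]=\tau$. They have a fixed density $f$, which is positive and Lipschitz near $0$.

**(A2)** The $\mathbb X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

**(A3)** $g=O(n^c)$ with $0<c<1/2$, and $d\to\infty$.

**(A4)** $h_0=\min_{j\in\mathcal A}\|\beta_j^0\|\ge n^\alpha/C$ for some $\alpha>(c-1)/2$.

Assumptions (A1) and (A4) are taken from Ciuperca (2018), whose simulations use a design of type (A2). The theory of that paper concerns well-conditioned deterministic designs with $(g/n)^{1/2}\max_i\|\mathbb X_i\|\to0$. Taking the trace of the Gram matrix shows that this forces $g^2/n\to0$. Thus (A3) covers every growth rate $g\asymp n^c$ with $c>0$ that is allowed there.

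## 3 Asymptotic properties

Replace $\widetilde\beta$ by $\beta^0$ in the weights. The gradient of the penalty at $\beta^0_{\mathcal A}$ is then $v=(v_j)_{j\in\mathcal A}$, with standardized norm $\nu$:
$$v_j=\big(\lambda_{1n}\|\beta_j^0\|^{-\gamma-1}+2\lambda_{2n}\big)\beta_j^0,\qquad \nu^2=v^t\Sigma_{\mathcal A}^{-1}v.\tag{2}$$
The quadratic approximation predicts the bias $-\Sigma_{\mathcal A}^{-1}v/(nf(0))$, whose $\Sigma$-norm is $\nu/(nf(0))$. We suppose that, for some $\eta>0$,
$$\lambda_{1n}n^{(\gamma-1)/2-\eta}\to\infty,\qquad \nu=O(n^{1/2}),\qquad d^{1/2}\nu\to\infty.\tag{3}$$
The first condition serves only to remove the irrelevant groups.

For a standard normal variable $z$ and $s>0$, define
$$\Psi(s)=\mathbb E\int_0^1(s|z|-a)_+^2\,da.$$
We have
$$\frac{\Psi(s)}{s^2}=\mathbb E\int_0^1\Big(|z|-\frac as\Big)_+^2da,\qquad \frac{\Psi(s)}{s^3}=\mathbb E\int_0^{1/s}(|z|-a)_+^2\,da.\tag{4}$$
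The first ratio increases to $1$ as $s\uparrow\infty$. The second increases to $\mathbb E|z|^3/3=(8/(9\pi))^{1/2}$ as $s\downarrow0$. In particular, $\Psi$ is an increasing bijection of $(0,\infty)$ and $\Psi(s)\asymp s^2\min(s,1)$. Put
$$\varsigma_n=\Big(\frac{9\pi}8\Big)^{1/6}\frac{d^{1/3}\nu^{2/3}}{nf(0)}.$$

**Theorem 3.1.** *Under (A1)–(A4) and (3), $\widehat{\mathcal A}=\mathcal A$ w.h.p., and the following hold.*

*(i) The distance to the oracle estimator is*
$$\|\widehat\beta-\check\beta\|_\Sigma=\frac{d}{nf(0)}\,\Psi^{-1}\Big(\frac{\nu^2}{d^2}\Big)\,(1+o_{\mathbb P}(1)).$$
*It is always at least $\varsigma_n(1-o_{\mathbb P}(1))$. It is equivalent in probability to $\varsigma_n$ if $\nu/d\to0$, and to $\nu/(nf(0))$ if $\nu/d\to\infty$.*

*(ii) The component along the gradient and the excess loss are*
$$v^t(\widehat\beta-\check\beta)_{\mathcal A}=-\frac{\nu^2}{nf(0)}(1+o_{\mathbb P}(1)),\qquad G_n(\widehat\beta)-G_n(\check\beta)=\frac{\nu^2}{2nf(0)}(1+o_{\mathbb P}(1)).$$

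Both quantities in (ii) agree with the quadratic approximation. For $\nu=o(d)$, however, the distance exceeds the predicted bias by a factor of order $(d/\nu)^{1/3}$. The displacement is then asymptotically $\Sigma$-orthogonal to that bias. Eliminating $\nu$ gives, in this range,
$$G_n(\widehat\beta)-G_n(\check\beta)=\Big(\frac2{9\pi}\Big)^{1/2}\frac{n^2f(0)^2}{d}\,\|\widehat\beta-\check\beta\|_\Sigma^3\,(1+o_{\mathbb P}(1)).$$

We next follow the estimator along its regularization path. For $t>0$, let $\widehat\beta(t)$ be computed with the tuning parameters $(t\lambda_{1n},t\lambda_{2n})$. Write $\beta_{[1]},\dots,\beta_{[d]}$ for the scalar coordinates of $\beta_{\mathcal A}$. Let $s_l$ be the sign of $\beta^0_{[l]}$, with $s_l=1$ at zero. The rescaled coefficient paths are
$$W_l(t)=\frac{s_l\,d^{1/2}\big(\widehat\beta_{[l]}(t)-\check\beta_{[l]}\big)}{\varsigma_n\,\big((\Sigma_{\mathcal A}^{-1})_{ll}\big)^{1/2}},\qquad l=1,\dots,d.$$
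Let $W$ be fractional Brownian motion with Hurst index $2/3$. It is the centred Gaussian process with
$$\mathbb E[W(t)W(t')]=\tfrac12\big(t^{4/3}+t'^{4/3}-|t-t'|^{4/3}\big).$$

**Theorem 3.2.** *Assume (A1)–(A4), (3) and $\nu=o(d)$. For all $t_1,\dots,t_m>0$ and every bounded continuous $\varphi:\mathbb R^m\to\mathbb R$,*
$$\frac1d\sum_{l=1}^d\varphi\big(W_l(t_1),\dots,W_l(t_m)\big)\ \overset{\mathbb P}{\longrightarrow}\ \mathbb E\,\varphi\big(W(t_1),\dots,W(t_m)\big).$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following hold.*

*(i) For every deterministic sequence $\mu_n$ supported on $\mathcal A$, we have $\|\widehat\beta-\check\beta-\mu_n\|_\Sigma\ge\varsigma_n(1-o_{\mathbb P}(1))$.*

*(ii) If $p=1$, the proportion of $j\in\mathcal A$ with $|\widehat\beta_j|<|\check\beta_j|$ tends to $1/2$ in probability.*

In the setting of (ii), the penalty therefore moves about half of the relevant coefficients away from zero.

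## 4 Choice of the tuning parameters

The oracle theorem of Ciuperca (2018) requires, among other conditions, that $\lambda_{1n},\lambda_{2n}\to\infty$ and
$$\lambda_{1n}n^{(c-1)/2-\alpha\gamma}\to0,\qquad \lambda_{2n}n^{(c-1)/2}\to0,\qquad \lambda_{1n}n^{(1-c)(1+\gamma)/2-1}\to\infty.$$
If $\max_j\|\beta_j^0\|=O(1)$, these conditions imply (3). The last limit is the first condition in (3), with $\eta=c(1+\gamma)/2$. The first two give $\nu=o(n^{1/2})$. Finally, $\|v_j\|\ge\min(\lambda_{1n},\lambda_{2n})\to\infty$. The distance in Theorem 3.1 is then $o_{\mathbb P}(n^{-1/2})$, so our results are of second order and are compatible with the oracle property.

Suppose that the relevant groups have norms bounded away from $0$ and $\infty$, and put $\lambda_n=\lambda_{1n}+\lambda_{2n}$. Then $\nu\asymp d^{1/2}\lambda_n$, and the distance has the exact order
$$n^{-1}\max\big\{(d\lambda_n)^{2/3},\ d^{1/2}\lambda_n\big\}.$$
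The two-thirds law applies when $\lambda_n=o(d^{1/2})$.

For example, take $d\asymp g\asymp n^{2/5}$, $\alpha=0$, $\gamma=3$ and $\lambda_{1n}=\lambda_{2n}=\log n$. All the tuning conditions of Ciuperca (2018) hold. The bias has order $n^{-4/5}\log n$, whereas the distance has order $n^{-11/15}(\log n)^{2/3}$.

**Remark 4.1.** Under (A2) and (A3), the realized design satisfies the deterministic design assumptions of Ciuperca (2018) w.h.p. By Markov's inequality applied to conditional probabilities, our conclusions also hold along sequences of deterministic designs that satisfy those assumptions. We make no claim for all such designs, for $c\ge1/2$, or for data-driven tuning parameters.

## 5 Proofs

We use the following result; see Theorem II.1 and inequality (21) of Thrampoulidis et al. (2014).

**Theorem 5.1 (Gaussian min-max theorem).** *Let the matrix $X$ and the vectors $z,h$ have independent standard normal entries. Let $\psi$ be continuous on a product $\Theta\times I$ of compact sets. Put*
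$$\Phi=\min_{\theta\in\Theta}\max_{\xi\in I}\{\xi^tX\theta+\psi(\theta,\xi)\},\qquad \Phi'=\min_{\theta\in\Theta}\max_{\xi\in I}\{\|\theta\|z^t\xi-\|\xi\|h^t\theta+\psi(\theta,\xi)\}.$$
*Then $\mathbb P[\Phi<x]\le2\mathbb P[\Phi'\le x]$ for every $x$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P[\Phi>x]\le2\mathbb P[\Phi'\ge x]$.*

We first find the approximate law of the quantile process seen from its minimizer, and analyse that law with Theorem 5.1. We then return to the penalty in (1).

### 5.1 Linear perturbations of the quantile process

Put
$$x_i=\Sigma_{\mathcal A}^{-1/2}\mathbb X_{i,\mathcal A},\qquad b=\Sigma_{\mathcal A}^{1/2}(\beta-\beta^0)_{\mathcal A},\qquad L(b)=\sum_i\rho_\tau(\varepsilon_i-x_i^tb).$$
Let $X_J$ be the matrix with rows $x_i^t$, $i\in J$. The Gaussian operator norm bound and a union bound give, w.h.p.,
$$\|X_J\|_{\rm op}^2\le C(d+|J|\log n)\ \text{ for all }J,\qquad \max_{i,j}\|\mathbf X_{i,j}\|\le C(\log n)^{1/2}.\tag{5}$$
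Call a deterministic sequence $w\in\mathbb R^d$ *admissible* if $\|w\|=O(n^{1/2})$. Let $b(w)$ be the minimizer of $L(b)-w^tb$ when it exists and is unique, and $0$ otherwise. Thus $b(0)$ represents $\check\beta$. Set $r_n=n^{-1/2}\log n$.

**Lemma 5.2.** *Let $w$ be admissible. The minimizer exists and is unique w.h.p., and $\|b(w)\|=O_{\mathbb P}((d/n)^{1/2})$. W.h.p. the residuals $e_i=\varepsilon_i-x_i^tb(w)$ vanish on a set $Z$ of exactly $d$ indices, and there are numbers $a_i$ with*
$$w+\sum_ia_ix_i=0,\qquad a_i=\tau-\mathbf 1_{e_i<0}\ \ (i\notin Z),\qquad a_i\in(\tau-1,\tau)\ \ (i\in Z).\tag{6}$$
*Moreover, $\max_j\|\check\beta_j-\beta_j^0\|+\max_j\|\widetilde\beta_j-\beta_j^0\|=o_{\mathbb P}(r_n)$.*

**Proof.** For $\|b\|\le1$, assumption (A1) gives
$$\mathbb E[L(b)-L(0)]=n\,\mathbb E\int_0^{x_1^tb}(\mathbb P[\varepsilon_1\le y]-\tau)\,dy\ge n\|b\|^2/C.$$
By symmetrization and contraction, the expected supremum over $\|b\|\le r$ of the absolute deviation of $L(b)-L(0)$ from its mean is at most $4r(nd)^{1/2}$. Take $r=C_1(d/n)^{1/2}$ with $C_1$ large. With probability at least $1-C/C_1$, we have $L(b)-w^tb>L(0)$ on the sphere of radius $r$. By convexity, the minimizers then form a nonempty polytope inside this sphere.

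An extreme point of this polytope interpolates at least $d$ observations, and almost surely exactly $d$. Its optimality condition is (6) with closed intervals. For each fixed $Z$ and each fixed choice of $a_i\in\{\tau-1,\tau\}$, $i\notin Z$, the vector $(X_Z^t)^{-1}(w+\sum_{i\notin Z}a_ix_i)$ has a density. Hence the endpoints are almost surely not attained.

At such a point $b$, relation (6) yields
$$L(b+\Delta)-L(b)-w^t\Delta=\sum_{i\in Z}\big[\rho_\tau(-x_i^t\Delta)+a_ix_i^t\Delta\big]+\sum_{i\notin Z}\big(\operatorname{sgn}(e_i)x_i^t\Delta-|e_i|\big)_+.\tag{7}$$
The first sum is positive for $\Delta\ne0$, which proves uniqueness.

The law of $b(0)$ is rotation invariant. Concentration on the sphere therefore bounds the largest coordinate of $\Sigma_{\mathcal A}^{-1/2}b(0)$ by $O_{\mathbb P}((\log n/n)^{1/2})$. The same argument in dimension $gp$ applies to $\widetilde\beta$. ∎

### 5.2 The observations close to the fit

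Fix an admissible $w_0$. Let $b_0=b(w_0)$, and let $Z,e_i,a_i$ be as in Lemma 5.2. Choose $\eta_0>0$ so that $\log f$ is Lipschitz on $[-\eta_0,\eta_0]$ and $\mathbb P[|\varepsilon_1|>\eta_0]>0$. Define
$$\delta=n^{-1/2}\log^2n,\qquad N=\{i:0<|e_i|\le\delta\},\qquad M=|N|,\qquad B=\{i:|\varepsilon_i|>\eta_0\}.$$
Let $R$ be the set of indices outside $Z\cup N\cup B$. By (5) and Lemma 5.2, $\max_i|x_i^tb_0|=o_{\mathbb P}(1)$. Hence, w.h.p.,
$$|e_i|\ge\eta_0/2\quad\text{and}\quad\operatorname{sgn}(e_i)=\operatorname{sgn}(\varepsilon_i)\qquad\text{for all }i\in B.\tag{8}$$

The *local data* are $\mathcal L=((x_i,a_i)_{i\in Z},(x_i,e_i)_{i\in N})$. Let $\mathbb Q$ be the law under which the following are independent:

- the matrix $X_Z$, with density $\det(X_Z)^2/d!$ relative to the standard Gaussian law;
- the $a_i$, $i\in Z$, uniform on $(\tau-1,\tau)$;
- the $x_i$, $i\in N$, standard Gaussian;
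- the $e_i$, $i\in N$, uniform on $[-\delta,\delta]$.

**Lemma 5.3.** *We have $M=2nf(0)\delta(1+o_{\mathbb P}(1))$. Put $\mathcal C=(Z,N,R,(x_i)_{i\in R})$. The law of $(\mathcal C,\mathcal L)$ is within $o(1)$ in total variation of a law under which $\mathcal L$ has conditional law $\mathbb Q$ given $\mathcal C$.*

**Proof.** *The size of $N$.* Uniformly for $\|b\|\le(d/n)^{1/2}\log n$, the slab $\{(x,\varepsilon):|\varepsilon-x^tb|\le\delta\}$ has probability $2f(0)\delta(1+o(1))$. These slabs form a class of VC dimension $O(d)$.

By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), w.h.p. the empirical and true probabilities $P_n,P$ of every slab satisfy
$$|P_n-P|\le C\big(\max(P_n,P)\,d\log n/n\big)^{1/2}.$$
Since $d\log n=o(n\delta)$, the first claim follows.

*The conditional density.* Condition on $B$ and $(\varepsilon_i)_{i\in B}$. The vector $\Gamma=\sum_{i\in B}(\tau-\mathbf 1_{\varepsilon_i<0})x_i$ is $\mathcal N(0,\sigma^2I_d)$, where $n/C\le\sigma^2\le n$ w.h.p. It is independent of the observations outside $B$, whose errors have density proportional to $f\mathbf 1_{[-\eta_0,\eta_0]}$.

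Consider the criterion
$$\sum_{i\notin B}\rho_\tau(\varepsilon_i-x_i^tb)-(w_0+\Gamma)^tb.$$
By the argument following (7), at most one triple $(Z,b,a_Z)$ satisfies the analogue of (6) for this criterion. By (8), the triple of Lemma 5.2 does so w.h.p. We may therefore define $b_0$, $\mathcal C$ and $\mathcal L$ from this criterion, on the event that the triple exists.

For fixed $Z$ and $N$, substitute successively
$$\varepsilon_Z=X_Zb_0,\qquad \varepsilon_N=e_N+X_Nb_0,\qquad \Gamma=-S-S_R,$$
where $S=\sum_{i\in Z\cup N}a_ix_i$ and $S_R=w_0+\sum_{i\in R}a_ix_i$. This replaces $(\varepsilon_Z,\varepsilon_N,\Gamma)$ by $(b_0,e_N,a_Z)$, with Jacobian $\det(X_Z)^2$. The domain is given by $a_Z\in(\tau-1,\tau)^d$, $|e_i|\le\delta$ on $N$, and $|\varepsilon_i-x_i^tb_0|>\delta$ on $R$.

Condition also on $Z,N,b_0$ and $(x_i,\varepsilon_i)_{i\in R}$, which fixes $S_R$. The conditional density of $\mathcal L$ relative to $\mathbb Q$ is then proportional to
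$$\Lambda=\mathbf 1\Big\{\max_{i\in Z\cup N}|e_i+x_i^tb_0|\le\eta_0\Big\}\exp(V_1-V_2-V_3),$$
where
$$V_1=\sum_{i\in Z\cup N}\big[q(e_i+x_i^tb_0)-\mathbb E_0\,q(e_i+x_i^tb_0)\big],\qquad V_2=\frac{S^tS_R}{\sigma^2},\qquad V_3=\frac{\|S\|^2}{2\sigma^2}.$$
Here $q$ is a Lipschitz extension of $\log f$ from $[-\eta_0,\eta_0]$ to $\mathbb R$. The expectation $\mathbb E_0$ refers to the law $\mathbb Q_0$ obtained from $\mathbb Q$ by omitting the determinant.

*The density is nearly constant.* Put $m=d+M$. By (5), $\|S\|^2\le Cm(d+m\log n)$ w.h.p. Also $\|S_R\|\le\|\Gamma\|+\|S\|$. Thus the conditioning variables satisfy, w.h.p.,
$$m\le Cn^{1/2}\log^2n,\quad \|b_0\|\le(d/n)^{1/2}\log n,\quad \|S_R\|\le(nd)^{1/2}\log^3n,\quad\sigma^2\ge n/C.$$
The following estimates are uniform under these bounds.

Under $\mathbb Q_0$, each of $V_1,V_2$ is a sum of independent centred variables. Each is sub-Gaussian with variance parameter at most
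$$Cm\big(\delta^2+\|b_0\|^2+\|S_R\|^2/\sigma^4\big)\le Cdn^{-1/2}\log^8n\to0.$$
Each depends on $X_Z$ only through $X_Z\omega$ for one fixed unit vector $\omega$. Since
$$\mathbb E_0[\det(X_Z)^2\mid X_Z\omega]=(d-1)!\,\|X_Z\omega\|^2,$$
the relevant density of $\mathbb Q$ relative to $\mathbb Q_0$ is $\|X_Z\omega\|^2/d$. Its second moment is at most $3$. By Cauchy–Schwarz, $V_1$ and $V_2$ tend to $0$ in $\mathbb Q$-probability, and $\mathbb E_{\mathbb Q}e^{4|V_j|}=O(1)$ for $j=1,2$.

The law $\mathbb Q$ is unchanged when one $x_i$ changes sign. Hence $\mathbb E_{\mathbb Q}V_3\le m(d+2)/\sigma^2\to0$. Finally,
$$\mathbb E_{\mathbb Q}\sum_{i\in Z\cup N}(e_i+x_i^tb_0)^2\le Cm(\delta^2+\|b_0\|^2)\to0.$$
Thus $\Lambda\to1$ in $\mathbb Q$-probability, and $\Lambda$ is bounded in $L^2(\mathbb Q)$. It converges to $1$ in $L^1(\mathbb Q)$, which proves the lemma. ∎

Define
$$\kappa=\frac{2d\delta}M=\frac d{nf(0)}(1+o_{\mathbb P}(1)),\qquad \overline D(\theta)=\frac{L(b_0+\kappa\theta)-L(b_0)}\kappa-w_0^t\theta.$$
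Let $D(\theta)$ be the contribution of $Z\cup N$ to $\overline D(\theta)$ in (7), so that $D\le\overline D$.

For $i\in N$, replace $x_i$ by $\operatorname{sgn}(e_i)x_i$. This does not change $\mathbb Q$, and gives
$$D(\theta)=\sum_{i\in Z\cup N}\ell_i(x_i^t\theta),\qquad \ell_i(x)=\max_{\xi\in I_i}\xi(x-y_i).\tag{9}$$
For $i\in Z$, we have $y_i=0$ and $I_i=[-U_i,1-U_i]$, where $U_i=\tau-a_i$. For $i\in N$, we have $y_i=|e_i|/\kappa$ and $I_i=[0,1]$. Under $\mathbb Q$, the $U_i$ are uniform on $[0,1]$, and the $y_i$, $i\in N$, are uniform on $[0,M/(2d)]$.

### 5.3 Two bounds for the local process

**Lemma 5.4.** *Let $s>0$, $M$ and $w$ be deterministic, with $d\to\infty$, $ds\to\infty$ and $M/(ds)\to\infty$. Put $\mathcal E=d\Psi(s)$. The following hold under $\mathbb Q$.*

*(a) If $\|w\|^2=O(d\mathcal E)$, then for each fixed $C_1$, uniformly on $\|\theta\|\le C_1s$,*
$$D(\theta)-w^t\theta\ge\Big(\mathcal E-\frac{\|w\|^2}d\Big)\frac{\|\theta\|}{2s}-\frac{\mathcal E}2-o_{\mathbb P}(\mathcal E).$$

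*(b) If $\|w\|^2=d\mathcal E$, then*
$$\min_{\|\theta\|\le s}\{D(\theta)-w^t\theta\}\le-\frac{\mathcal E}2+o_{\mathbb P}(\mathcal E).$$

**Proof.** Put $k=d\min(s,1)$. Then $k\to\infty$ and $\mathcal E\asymp ks^2$. A direct use of Theorem 5.1 would produce fluctuations of order $d^{1/2}s^2$, which may exceed $\mathcal E$. We therefore first set aside the interpolated observations whose $U_i$ is far from $0$ and $1$.

*Step 1: reduction of the dimension.* Let $\zeta=sk^{1/4}$ if this number is at most $1/4$, and let $\zeta=1/2$ otherwise. In both cases $k\le2d\zeta\le4k^{5/4}$. Put
$$F=\{i\in Z:\zeta<U_i<1-\zeta\},\qquad K=d-|F|.$$
The variable $K$ is binomial with mean $2d\zeta$. We may therefore condition on $F$ and assume $K=2d\zeta(1+o(1))$.

Let $\Pi$ be the orthogonal projection onto $\ker X_F$, which has dimension $K$. Then
$$\det(X_Z)^2=\det(X_FX_F^t)\,\det(X_{Z\setminus F}\Pi X_{Z\setminus F}^t).$$
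Let $\mathbb Q'$ be the probability law obtained by omitting the second factor. Under $\mathbb Q'$, the rows outside $F$ are independent standard Gaussian vectors.

Given $X_F$, the omitted factor is a product of independent $\chi_1^2,\dots,\chi_K^2$ variables. Hence $d\mathbb Q/d\mathbb Q'$ has second moment $(K+1)(K+2)/2=O(k^{5/2})$. Call an event *negligible* if its $\mathbb Q'$-probability is $O(k^{-3})$. By Cauchy–Schwarz, its $\mathbb Q$-probability then tends to $0$.

From now on we work under $\mathbb Q'$. Introduce independent standard Gaussian vectors $h\in\mathbb R^d$ and $z=(z_i)_{i\in(Z\setminus F)\cup N}$. The law of $\Pi$ is rotation invariant. Gaussian and chi-squared tail bounds show that, outside a negligible event,
$$\|\Pi h\|^2=K+o(k),\qquad \|\Pi w\|^2=\frac Kd\|w\|^2(1+o(1)),\qquad |h^t\Pi w|\le k^{1/8}\|\Pi w\|.\tag{10}$$

Suppose that $F\ne\emptyset$, so that $\zeta=sk^{1/4}\le1/4$ and $k=ds$. Let $c_i^t$, $i\in F$, be the rows of $(X_FX_F^t)^{-1}X_F$. Every $x\in\mathbb R^d$ satisfies
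$$x-\Pi x=\sum_{i\in F}(c_i^tx)x_i.\tag{11}$$
The matrix $X_FX_F^t$ is Wishart of dimension $d-K$ with $d+2$ degrees of freedom. Therefore $\|c_i\|^{-2}\sim\chi^2_{K+3}$. The direction of $c_i$ is uniform and independent of its norm.

Since $\|w\|^2/d=O(Ks^2)$, the variables $\Xi_i=K^{1/2}s|c_i^th|+|c_i^tw|$ satisfy $\mathbb E\,\Xi_i^{17}\le Cs^{17}$ for large $k$. The variable $\min(U_i,1-U_i)$ is independent of $\Xi_i$ and has density at most $4$ on $(\zeta,1/2)$. Consequently,
$$\sum_{i\in F}\mathbb Q'[\Xi_i>\min(U_i,1-U_i)]\le4\sum_{i\in F}\mathbb E(\Xi_i-\zeta)_+\le Cds(s/\zeta)^{16}=Ck^{-3}.$$
Thus, outside a negligible event,
$$c_i^t(Qh+w)\in I_i\qquad\text{for all }i\in F\text{ and all }0\le Q\le K^{1/2}s.\tag{12}$$
If $F$ is empty, then $\Pi=I_d$, and (11) and (12) are trivial.

*Step 2: three sums.* For $i\in(Z\setminus F)\cup N$, let $\xi_i^*$ be the projection of $sz_i-y_i$ onto $I_i$. We claim that, outside a negligible event,
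$$\begin{aligned}
S_1&=\|\xi^*\|^2=Ks^2-\mathcal E+o(\mathcal E),\\
S_2&=(sz-\xi^*)^t\xi^*=\mathcal E+o(\mathcal E),\\
S_3&=y^t\xi^*=\mathcal E/2+o(\mathcal E).
\end{aligned}\tag{13}$$

Let $T$ have the law of $s|z_i|$. For a function $\phi$ of $(T,a)$, write
$$\langle\phi\rangle=d\,\mathbb E\int_0^1\phi\,(T-a)_+\,da.$$
In particular, $\langle T-a\rangle=\mathcal E$.

For $i\in Z\setminus F$, the number $\xi_i^*$ has the sign of $z_i$. Its modulus is the minimum of $s|z_i|$ and an independent uniform variable on $[0,\zeta]\cup[1-\zeta,1]$. For $i\in N$,
$$\xi_i^*=\int_0^1\mathbf 1_{y_i<sz_i-a}\,da,\qquad (\xi_i^*)^2=\int_0^12a\,\mathbf 1_{y_i<sz_i-a}\,da.$$
The densities of these $y_i$ add up to $2d$, and $z_i>0$ with probability $1/2$. Up to $o(\mathcal E)$, the contributions to the expectations are therefore as follows.

| Indices | $\mathbb ES_1$ | $\mathbb ES_2$ | $\mathbb ES_3$ |
|---|---|---|---|
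| $Z\setminus F$ | $Ks^2-\langle T+a\rangle$ | $\langle a\rangle$ | $0$ |
| $N$ | $\langle2a\rangle$ | $\langle T-2a\rangle$ | $\langle T-a\rangle/2$ |

Two approximations were made. First, each bracket is $O(ks^2)$, so replacing $K/(2\zeta)$ by $d$ costs $o(\mathcal E)$. Second, we added the ranges $y>M/(2d)$ and, if $\zeta<1/2$, $\zeta<a<1-\zeta$. Each contributes at most $Cd\,\mathbb E[T^2\min(T,1)\mathbf 1_{T>x}]$, with $x=M/(2d)$ or $x=\zeta$. This is $o(\mathcal E)$ because $x/s\to\infty$. Adding the two rows gives the means in (13).

For concentration, put $T_i=s|z_i|$. The summands are independent. They are bounded by $T_i^2$ on $Z\setminus F$, and by $T_i\min(T_i,1)\mathbf 1_{y_i<T_i}$ on $N$. For each fixed $j\ge2$, the sum of their $j$th absolute moments is thus $O(Ks^{2j})$.

Rosenthal's inequality bounds the $24$th central moment of each sum by $C(K^{1/2}s^2)^{24}$. Since $K^{1/2}=O(k^{5/8})$, a deviation larger than $k^{3/4}s^2$ is negligible. This proves (13).

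Put $Q=\|\xi^*\|$. By (10) and (13), for large $k$ and outside a negligible event,
$$Q\le K^{1/2}s,\qquad Q\,|h^t\Pi w|=o(K\mathcal E).\tag{14}$$

*Step 3: proof of (a).* Condition on $X_F$, the $U_i$ and the $y_i$, and apply Theorem 5.1 to the rows outside $F$ in (9). The auxiliary objective for $D(\theta)-w^t\theta$ is
$$A(\theta,\xi)=\|\theta\|z^t\xi-\|\xi\|h^t\theta-y^t\xi+\sum_{i\in F}\ell_i(x_i^t\theta)-w^t\theta.$$
Take $x=Qh+w$. Relations (11) and (12) give $\sum_{i\in F}\ell_i(x_i^t\theta)\ge(x-\Pi x)^t\theta$. Hence
$$A(\theta,\xi^*)\ge\|\theta\|\big(z^t\xi^*-\|\Pi x\|\big)-S_3.$$
By (10), (13) and (14),
$$z^t\xi^*=Ks+o(\mathcal E/s),\qquad \|\Pi x\|^2=K^2s^2-K\Big(\mathcal E-\frac{\|w\|^2}d\Big)+o(K\mathcal E).$$
Using $\|\Pi x\|\le(K^2s^2+\|\Pi x\|^2)/(2Ks)$, we obtain, for all $\|\theta\|\le C_1s$,
$$A(\theta,\xi^*)-\Big(\mathcal E-\frac{\|w\|^2}d\Big)\frac{\|\theta\|}{2s}\ge-\frac{\mathcal E}2-o(\mathcal E).$$
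Include the subtracted term in $\psi$ and use the first inequality of Theorem 5.1, which needs no convexity. After averaging over the conditioning variables, the failure event is negligible. This proves (a).

*Step 4: proof of (b).* Let $\omega$ be the unit vector along the component of $\Pi w$ orthogonal to $\Pi h$. By (10) and (13),
$$w^t\omega=(K\mathcal E)^{1/2}(1+o(1)),\qquad s^2-\frac{Q^2}{\|\Pi h\|^2}=\frac{\mathcal E}K(1+o(1))>0.$$
Define
$$\theta^*=\frac{Q\,\Pi h}{\|\Pi h\|^2}+\Big(s^2-\frac{Q^2}{\|\Pi h\|^2}\Big)^{1/2}\omega.$$
Then $\|\theta^*\|=s$, $X_F\theta^*=0$ and $h^t\theta^*=Q$. By (14), $w^t\theta^*=\mathcal E+o(\mathcal E)$.

For every $\xi\in\prod_iI_i$, Cauchy–Schwarz and then the projection property of $\xi^*$ give
$$A(\theta^*,\xi)\le(sz-y-\xi^*)^t\xi-w^t\theta^*\le(sz-y-\xi^*)^t\xi^*-w^t\theta^*.$$
The last expression equals $S_2-S_3-w^t\theta^*=-\mathcal E/2+o(\mathcal E)$. The second inequality of Theorem 5.1 proves (b). ∎

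### 5.4 Displacement of the minimizer

**Proposition 5.5.** *Assume (A1)–(A3). Let $w_0,w$ be admissible, with $d^{1/2}\|w\|\to\infty$. Put*
$$u=\Psi^{-1}(\|w\|^2/d^2),\qquad r=\frac{du}{nf(0)}.$$
*Let $H$ be a finite convex function, which may depend on all the data. Suppose that its Lipschitz constant on the ball of radius $3r$ around $b(w_0)$ is $O_{\mathbb P}(\|w\|/d^{1/2})$. Then w.h.p. $L(b)-(w_0+w)^tb+H(b)$ has a minimizer. Uniformly over its minimizers $\widehat b$, with $\Delta=\widehat b-b(w_0)$,*
$$\|\Delta\|=r(1+o_{\mathbb P}(1)),\qquad w^t\Delta=\frac{\|w\|^2}{nf(0)}(1+o_{\mathbb P}(1)),\tag{15}$$
$$L(\widehat b)-L(b(w_0))-w_0^t\Delta=\frac{\|w\|^2}{2nf(0)}(1+o_{\mathbb P}(1)),\tag{16}$$
$$\|\widehat b-b(w_0+w)\|=o_{\mathbb P}(r).\tag{17}$$

**Proof.** Put $\mathcal E_0=\|w\|^2/d=d\Psi(u)$. By (4), $du\to\infty$ and $du\le C(d+\|w\|)=O(n^{1/2})$. Thus $r=O(n^{-1/2})$, and $M/(du)\to\infty$ in probability. By Lemma 5.3, the conclusions of Lemma 5.4 hold for the actual data whenever $s\asymp u$.

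*The other observations.* Let $\theta^\circ$ be the minimizer of least norm of $D(\theta)-w^t\theta$ on $\|\theta\|\le u$. We show that $\overline D(\theta^\circ)=D(\theta^\circ)$ w.h.p.

Under the approximating law of Lemma 5.3, the conditional law of $\theta^\circ$ given $\mathcal C$ is invariant under the rotations that fix $w$. Concentration on the sphere and (5) give, w.h.p.,
$$\max_{i\in R}|x_i^t\theta^\circ|\le u\max_{i\in R}\frac{|x_i^tw|}{\|w\|}+Cu\Big(\frac{\log n}d\Big)^{1/2}\max_{i\in R}\|x_i\|\le Cu\log n.$$
Hence $\kappa|x_i^t\theta^\circ|<\delta<|e_i|$ on $R$. On $B$, we have $\kappa|x_i^t\theta^\circ|<|e_i|$ by (5) and (8). The corresponding terms of (7) vanish, as claimed.

*Proof of (15) and (16).* On $\|\theta\|\le2u$,
$$\kappa^{-1}|H(b_0+\kappa\theta)-H(b_0)|=O_{\mathbb P}(u\mathcal E_0^{1/2})=o_{\mathbb P}(\mathcal E_0),\tag{18}$$
because $\mathcal E_0/u^2\asymp d\min(u,1)\to\infty$. Let $b_0+\kappa\widehat\theta$ be any minimizer of the full objective subject to $\|\widehat\theta\|\le2u$. Comparison with $\theta^\circ$ and Lemma 5.4(b) give
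$$\overline D(\widehat\theta)-w^t\widehat\theta\le-\mathcal E_0/2+o_{\mathbb P}(\mathcal E_0).\tag{19}$$

Fix $\epsilon\in(0,1/2)$. Apply Lemma 5.4(a) with $s_\pm=(1\pm\epsilon)u$, and use $D\le\overline D$. Together with (19), this yields
$$\big(d\Psi(s_\pm)-\mathcal E_0\big)\big(\|\widehat\theta\|/s_\pm-1\big)\le o_{\mathbb P}(\mathcal E_0).$$
By (4), $d\Psi(s_+)\ge(1+\epsilon)^2\mathcal E_0$ and $d\Psi(s_-)\le(1-\epsilon)^2\mathcal E_0$. Since $\epsilon$ is arbitrary, $\|\widehat\theta\|/u\to1$ in probability. All constrained minimizers are therefore interior w.h.p., and by convexity they are exactly the global minimizers.

Next apply Lemma 5.4(a) to $(1\pm\epsilon)w$, choosing $s$ so that $d\Psi(s)=(1\pm\epsilon)^2\mathcal E_0$. We get
$$\overline D(\widehat\theta)-(1\pm\epsilon)w^t\widehat\theta\ge-(1\pm\epsilon)^2\mathcal E_0/2-o_{\mathbb P}(\mathcal E_0).$$
With (19), this gives $|w^t\widehat\theta/\mathcal E_0-1|\le\epsilon/2+o_{\mathbb P}(1)$. The same bound with $\epsilon=0$ then gives $\overline D(\widehat\theta)/\mathcal E_0\to1/2$. Multiplying by $\kappa$ proves (15) and (16).

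*Proof of (17).* By (15) with $H=0$, the point $b(w_0+w)$ is at distance $r(1+o_{\mathbb P}(1))$ from $b(w_0)$. Repeat the construction of Section 5.2 around $b(w_0+w)$, and apply Lemma 5.4(a) to the zero vector with $s=\epsilon u$. On the sphere $\|\theta\|=2\epsilon u$, the new function $\overline D$ is at least
$$\tfrac12d\Psi(\epsilon u)(1-o_{\mathbb P}(1))\ge\tfrac12\epsilon^3\mathcal E_0(1-o_{\mathbb P}(1)).$$
The corresponding ball lies w.h.p. in the region where the Lipschitz bound on $H$ holds. As in (18), $H$ contributes only $o_{\mathbb P}(\mathcal E_0)$. By convexity, every minimizer lies inside the sphere w.h.p. This proves (17). ∎

### 5.5 Proofs of the results of Section 3

**Proof of Theorem 3.1.** First minimize $E_n$ over the vectors supported on $\mathcal A$. Let $P(\beta_{\mathcal A})$ be the penalty in (1), and put
$$w=-\Sigma_{\mathcal A}^{-1/2}v,\qquad H(b)=P(\beta^0_{\mathcal A}+\Sigma_{\mathcal A}^{-1/2}b)+w^tb.$$
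The restricted objective is $L(b)-w^tb+H(b)$, and $\|w\|=\nu$.

On the ball of radius $3r=O(n^{-1/2})$ around $b(0)$, Lemma 5.2 gives $\|\beta_j-\beta_j^0\|\le r_n$ and $\|\widetilde\beta_j-\beta_j^0\|\le r_n$ for all $j$, w.h.p. By (A3) and (A4), $d^{1/2}r_n/h_0\to0$. For $j\in\mathcal A$,
$$\nabla_jP=\lambda_{1n}\|\widetilde\beta_j\|^{-\gamma}\frac{\beta_j}{\|\beta_j\|}+2\lambda_{2n}\beta_j.$$
The two terms of $v_j$ in (2) point in the same direction, so $\|\nabla_jP-v_j\|\le C(r_n/h_0)\|v_j\|$. Thus $\|\nabla H\|=o(\nu/d^{1/2})$ on the ball. Proposition 5.5 with $w_0=0$ proves the displayed formulas of (i) and (ii) for every restricted minimizer. The other assertions of (i) follow from (4). Since $r_n=o(h_0)$, no relevant group is estimated by zero.

It remains to show that the restricted minimizers are the minimizers of $E_n$. Let $\overline\beta$ be one of them, and let $\Delta$ be its displacement from $b(0)$ in the coordinates $b$. There are $\overline a_i\in\partial\rho_\tau(Y_i-\mathbb X_i^t\overline\beta)$ such that $\sum_i\overline a_i\mathbb X_{i,\mathcal A}=\nabla P(\overline\beta_{\mathcal A})$. Let $a_i$ be given by (6) for the zero vector.

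We have $\overline a_i=a_i$ outside $Z\cup N\cup J$, where $J=\{i:|x_i^t\Delta|>\delta\}$. By (5) and $\|\Delta\|\le Cn^{-1/2}$,
$$|J|\log^4n\le C(d+|J|\log n).$$
Hence $|J|\le d$ for large $n$. W.h.p. the vectors $\overline a$ and $a$ thus differ in at most $Cn^{1/2}\log^2n$ coordinates, and by at most $1$ in each.

Each irrelevant column of the design is a linear combination of the relevant columns plus an independent Gaussian vector. The vector $a$ is orthogonal to the relevant columns and depends only on them and on the errors. Therefore
$$\max_{j\notin\mathcal A}\Big\|\sum_ia_i\mathbf X_{i,j}\Big\|=O_{\mathbb P}\big((n\log n)^{1/2}\big).$$
Using (5), (3) and Lemma 5.2, we obtain w.h.p., for all $j\notin\mathcal A$,
$$\Big\|\sum_i\overline a_i\mathbf X_{i,j}\Big\|\le n^{1/2}\log^3n<\lambda_{1n}r_n^{-\gamma}\le\lambda_{1n}\|\widetilde\beta_j\|^{-\gamma}.$$
By convexity, every $\beta$ satisfies
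$$E_n(\beta)-E_n(\overline\beta)\ge\sum_{j\notin\mathcal A}\Big(\lambda_{1n}\|\widetilde\beta_j\|^{-\gamma}-\Big\|\sum_i\overline a_i\mathbf X_{i,j}\Big\|\Big)\|\beta_j\|.$$
Every minimizer of $E_n$ therefore vanishes outside $\mathcal A$. ∎

**Proof of Theorem 3.2.** We may take the $t_j$ distinct. Keep $w=-\Sigma_{\mathcal A}^{-1/2}v$, and put $t_0=0$ and $\Delta_j=b(t_jw)-b(0)$. Apply (15) with $H=0$, base vector $t_jw$ and increment $(t_k-t_j)w$. Since $\nu=o(d)$, relation (4) gives
$$\|\Delta_k-\Delta_j\|/\varsigma_n\overset{\mathbb P}{\longrightarrow}|t_k-t_j|^{2/3},\qquad 0\le j,k\le m.$$

Let $\Delta_j^\perp$ be the projection of $\Delta_j$ onto $w^\perp$. By (15), the component along $w$ is $O_{\mathbb P}(\nu/n)=o_{\mathbb P}(\varsigma_n)$. By polarization, the Gram matrix of the vectors $\Delta_j^\perp/\varsigma_n$ converges in probability to the covariance matrix of $(W(t_j))_{1\le j\le m}$. Moreover, (17) and the preceding proof give
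$$\big\|\Sigma_{\mathcal A}^{1/2}(\widehat\beta(t_j)-\check\beta)_{\mathcal A}-\Delta_j^\perp\big\|=o_{\mathbb P}(\varsigma_n).\tag{20}$$

Let $\omega_l$ be the $l$th column of $\Sigma_{\mathcal A}^{-1/2}$, normalized to unit length and multiplied by $s_l$. By (A2),
$$\sum_l(\omega_l^tx)^2\le(M_0/m_0)\|x\|^2\qquad\text{for all }x.\tag{21}$$
Draw $l,l'$ uniformly from $\{1,\dots,d\}$, independently of each other and of the data. By (20) and (21),
$$W_l(t_j)=d^{1/2}\omega_l^t\Delta_j^\perp/\varsigma_n+o_{\mathbb P}(1),$$
and likewise for $l'$. Relation (21) also gives $\omega_l^t\omega_{l'}\to0$ and $\omega_l^tw/\nu\to0$ in probability. The projections of $\omega_l$ and $\omega_{l'}$ onto $w^\perp$ are thus asymptotically orthonormal.

If an orthogonal matrix $O$ fixes $w$, replacing every $x_i$ by $Ox_i$ replaces every $b(t_jw)$ by $Ob(t_jw)$. Hence $(\Delta_j^\perp)_j$ has the law of $(O\Delta_j^\perp)_j$, where $O$ is an independent Haar orthogonal transformation of $w^\perp$. In any pair of orthonormal bases, a block of fixed size of $d^{1/2}O$ converges in law to a matrix of independent standard normal variables.

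It follows that $(W_l(t_j))_j$ and $(W_{l'}(t_j))_j$ converge jointly to two independent copies of $(W(t_j))_j$. The mean of the average in the theorem therefore tends to the stated limit, and its variance tends to zero. ∎

**Proof of Corollary 3.3.** Take $t_1=1$ in the preceding proof. The vector $\Delta_1^\perp$ has norm $\varsigma_n(1+o_{\mathbb P}(1))$ and a uniform direction in $w^\perp$. Its projection onto the orthogonal complement of $w$ and $\Sigma_{\mathcal A}^{1/2}\mu_{n,\mathcal A}$ has the same norm, up to a factor $1+o_{\mathbb P}(1)$. Together with (20), this proves (i).

If $p=1$, then w.h.p. both $\widehat\beta_{[l]}$ and $\check\beta_{[l]}$ have sign $s_l$ for all $l$, since $r_n=o(h_0)$. On this event, $|\widehat\beta_{[l]}|<|\check\beta_{[l]}|$ is equivalent to $W_l(1)<0$. Claim (ii) follows from Theorem 3.2, because $W(1)$ is standard normal. ∎
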